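# A Direct Proof of the Cost-Sensitive Listwise Bound on NDCG Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the theorem of Lu, Xie, Wang, Liu and Huang that a cost-sensitive listwise loss bounds the NDCG@k loss up to an explicit additive constant. Their proof passes through a convex replacement for the discount, a pairwise classification loss, a pairwise logistic loss and Jensen's inequality. We give a direct proof that uses none of these. The gain lost by each document is compared with that document's own listwise term, using only the elementary linear bounds on $\log_2(1+z)$. The proof covers the original weights, normalization and constant. As an example of the method, we also obtain weights for which untruncated NDCG needs no additive constant.

## 1 Introduction

Ranking functions for document retrieval are usually trained with a smooth loss, such as ListMLE [4], and evaluated with a measure such as NDCG [3]. An inequality between the two explains what the training achieves. Lu et al. [1] introduced weights into the listwise loss and proved such an inequality for NDCG@k. A journal version appeared later [2].

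Related bounds fall into three groups. Chen et al. [5] and Chaudhuri and Tewari [6] charge a misplaced document its whole ideal contribution to the DCG. Bruch et al. [7,8] bound a logarithmic transform of NDCG by softmax losses. Wang et al. [9] and Oosterhuis and de Rijke [10] build their bounds from pairwise terms. These results concern other losses or other weights, and we know of no earlier proof of the theorem of [1] other than its authors'.

In this paper, we prove that theorem one document at a time. The starting point is that the NDCG discount is the reciprocal of a logarithm, so subtracting two discounts already produces an expression shaped like a listwise term. The argument is self-contained.

## 2 Normalized Discounted Cumulative Gain (NDCG)

A query has documents $d_1,\dots,d_n$ with feature vectors $\boldsymbol{x}_j$ and relevance levels $y_1\ge\dots\ge y_n\ge0$, where $y_1>0$. Fix a truncation level $k\ge1$. With $I[\cdot]$ the indicator function, put

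$$a_j=2^{y_j}-1,\qquad \lambda(p)=\log_2(1+p),\qquad \delta(p)=\frac{I[p\le k]}{\lambda(p)}.$$

Given a ranking function $f$, we say that $d_t$ is *ahead of* $d_j$ if $f(\boldsymbol{x}_t)>f(\boldsymbol{x}_j)$. As in [1], the ranked position and the approximate ground truth position of $d_j$ are

$$\pi(j)=1+\#\{t: d_t\text{ is ahead of }d_j\},\qquad r_j=1+\#\{t:y_t>y_j\}.\tag{1}$$

Let $Z=\sum_j a_j\delta(j)$ and $\widehat Z=\sum_j a_j\delta(r_j)$. In [1], the quantities $r_j$, $Z$ and $\widehat Z$ are written $\widehat g(j)$, $DCG_g@k$ and $DCG_{\widehat g}@k$. Since $r_j\le j$, we have $0<Z\le\widehat Z$. Hence the NDCG@k loss satisfies

$$L_{ndcg@k}:=1-\frac1Z\sum_{j=1}^n a_j\delta(\pi(j))\ \le\ \frac1{\widehat Z}\sum_{j=1}^n a_j\bigl(\delta(r_j)-\delta(\pi(j))\bigr).\tag{2}$$

This normalization is taken from [1].

## 3 Cost-Sensitive Listwise Approach

### 3.1 Existing Cost-Sensitive Loss Function

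Let $\psi$ be an increasing function and $s_j=\psi(f(\boldsymbol{x}_j))$. Let $\beta_j$ and $\alpha_{j,t}$ be nonnegative weights, scaled so that $\alpha_{j,j}=1$. The weighted probability that $d_j$ comes first among $d_j,\dots,d_n$ is $h_j=e^{s_j}/\sum_{t\ge j}\alpha_{j,t}e^{s_t}$. The listwise term of $d_j$ is

$$\ell_j=-\beta_j\log_2h_j=\beta_j\log_2\Bigl(1+\sum_{t>j}\alpha_{j,t}\,e^{s_t-s_j}\Bigr)\ \ge0.\tag{3}$$

Write $S_j=\{t:y_t<y_j\}$ and

$$w_j=\frac{a_j\,I[r_j\le k]}{(1+r_j)\,\lambda(r_j)^2\,\ln2}.\tag{4}$$

This is the quantity $-a(j)\nabla b(\widehat g(j))$ of [1]. The weights are not displayed in [1], but its proof determines them by applying Jensen's inequality to the pair weights $w_j+w_t$:

$$\beta_j=\sum_{t\in S_j}(w_j+w_t),\qquad \alpha_{j,t}=\frac{w_j+w_t}{\beta_j}\quad(t\in S_j).\tag{5}$$

For $t>j$, we set $\alpha_{j,t}=0$ if $t\notin S_j$ or $\beta_j=0$.

Let $u_j$ be the number of other documents with the same relevance level as $d_j$. The additive constant of [1] is

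$$C_2=\frac1{\widehat Z}\Bigl(\sum_{j=1}^n\frac{a_j}{\lambda(k)}+\sum_{i<j,\ y_i=y_j}(w_i+w_j)\Bigr)=\frac1{\widehat Z}\sum_{j=1}^n\Bigl(\frac{a_j}{\lambda(k)}+w_ju_j\Bigr).\tag{6}$$

In [1], the sum over ties is indexed only by $y_i=y_j$. We count each unordered pair of distinct documents once. Including ordered pairs or $i=j$ would enlarge $C_2$, so our result covers those readings too.

### 3.2 Analysis of the Existing Proof

After (2), the proof in [1] takes six steps.

1. It replaces $\delta$ by the clipped discount $1/\lambda(\min(p,k))$, with the justification omitted.
2. It uses the convexity of the clipped discount to pass to a tangent line.
3. It expands both positions into indicators and applies $I[x>0]-I[y>0]\le I[xy<0]+I[y=0]$.
4. It regroups the resulting double sum into a weighted pairwise classification loss.
5. It bounds each pairwise error by a logistic loss.
6. It merges the logistic losses into listwise terms by the weighted Jensen inequality.

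The argument thus goes from documents to pairs and back, although both sides of the theorem are sums over documents. (Our comparison is with the text of [1]. Of [2], we have seen only the abstract.)

## 4 Direct Proof of the Bound

### 4.1 Bound NDCG Loss Document by Document

The following lemma measures the discount lost by a document that falls at most $v$ places from position $r$.

**Lemma 1.** *For real numbers $r\ge1$, $v\ge0$ and $1\le p\le r+v$,*

$$\delta(r)-\delta(p)\le\frac1{\lambda(r)^2}\log_2\Bigl(1+\frac v{1+r}\Bigr)+\frac{I[p>k]}{\lambda(k)}.$$

Its proof, in Appendix A, is a subtraction of two fractions. We also use the fact that the logarithm lies below its tangent and above its chord:

$$\log_2(1+z)\le \frac z{\ln2}\quad(z\ge0),\qquad\qquad \log_2(1+z)\ge z\quad(0\le z\le1).\tag{7}$$

**Theorem 1.** *Suppose that $\beta_j\ge w_j|S_j|$ and $\beta_j\alpha_{j,t}\ge w_j$ for all $j$ and all $t\in S_j$. Then, for every ranking function $f$ and every increasing $\psi$,*

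$$L_{ndcg@k}\le-\frac1{\widehat Z}\sum_{j=1}^n\beta_j\log_2h_j+C_2.\tag{8}$$

The weights (5) satisfy both hypotheses because $w_t\ge0$. For these weights, (8) is Theorem 1 of [1].

*Proof.* By (2) and (6), it suffices to show for each $j$ that

$$a_j\bigl(\delta(r_j)-\delta(\pi(j))\bigr)\le \ell_j+w_ju_j+\frac{a_j}{\lambda(k)}.$$

If $w_j=0$, then $a_j=0$ or $r_j>k$, and the left side is at most zero. So assume $w_j>0$.

Let $m$ be the number of less relevant documents ahead of $d_j$. There are $r_j-1$ more relevant documents and $u_j$ equally relevant ones, so $\pi(j)\le r_j+u_j+m$. Lemma 1 with $v=u_j+m$, followed by the first inequality in (7), gives

$$a_j\bigl(\delta(r_j)-\delta(\pi(j))\bigr)\le w_jm+w_ju_j+\frac{a_j}{\lambda(k)}.$$

It remains to check that $\ell_j\ge w_jm$, which is clear if $m=0$. Otherwise $0<w_jm\le w_j|S_j|\le\beta_j$. Each of the $m$ documents has $s_t\ge s_j$, so it contributes at least $w_j/\beta_j$ to the sum in (3). The second inequality in (7) now gives

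$$\ell_j\ge\beta_j\log_2\Bigl(1+\frac{w_jm}{\beta_j}\Bigr)\ge w_jm.\qquad\square$$

### 4.2 Differences from Existing Proofs

The proof differs from earlier arguments in three respects.

First, no intermediate loss is formed. One count and the last display above replace steps 3–6 of Section 3.2. This also shows that the summand $w_t$ in (5) is unnecessary. It arises in [1] from charging an inversion to the document that moves up as well as to the one that moves down. Theorem 1 holds already for $\beta_j=w_j|S_j|$ and $\alpha_{j,t}=1/|S_j|$, $t\in S_j$.

Second, the discount is never clipped, differentiated or shown to be convex. Lemma 1 and the first inequality in (7) supply the linear estimate for which [1] uses steps 1–2.

Third, the short arguments of [5,6] charge too much to give (8). When the relevance levels are distinct and $j\le k$, their charge $a_j/\lambda(j)$ equals $(1+j)\ln(1+j)$ times $w_j$. But the listwise term (3) with weights (5) can be arbitrarily close to $w_j$ for a misplaced document. This happens when $j=n-1$, $y_n=0$ and $s_n$ is just above $s_j$.

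### 4.3 A Case: Weights Read Off from the Discount

The proof of Theorem 1 uses (7) only to match the prescribed weights and constant. If we are free to choose these, the logarithm in Lemma 1 can serve as the listwise term itself.

**Theorem 2.** *Let $\beta_j=a_jI[j\le k]/\lambda(j)^2$, and let $\alpha_{j,t}=1/(1+j)$ for all $t>j$. Then*

$$L_{ndcg@k}\le-\frac1Z\sum_{j=1}^n\beta_j\log_2h_j+\frac{I[n>k]}{Z\,\lambda(k)}\sum_{j\le \min(k,n)}a_j.\tag{9}$$

*Proof.* We have $Z\,L_{ndcg@k}=\sum_ja_j(\delta(j)-\delta(\pi(j)))$, and the terms with $j>k$ are at most zero. For $j\le k$, put $v=\sum_{t>j}e^{s_t-s_j}$. Every $d_t$ with $t>j$ that is ahead of $d_j$ contributes at least $1$ to $v$, so $\pi(j)\le j+v$. Lemma 1 with $r=j$, together with $\pi(j)\le n$, bounds the $j$th term by $\ell_j+a_jI[n>k]/\lambda(k)$. $\square$

The bound on a position by a sum of exponentials is adapted from Bruch et al. [7]. For untruncated NDCG, that is, for $k\ge n$, the additive constant in (9) vanishes even when relevance levels are tied. The loss is then term by term at most the weighted ListMLE loss obtained from the analysis of Chen et al. [5], which has $\beta_j=a_j/\lambda(j)$ and $\alpha_{j,t}=1$.

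## 5 Conclusion

We have proved the cost-sensitive listwise bound of Lu et al. with its original weights, normalization and constant. The inequality holds for each document separately. It follows from a subtraction of two discounts, a count of the documents ahead, and two linear bounds on the logarithm. The same subtraction yields weights that need no additive constant for untruncated NDCG. We have not tested these weights in training.

## References

1. Lu, M., Xie, M., Wang, Y., Liu, J., Huang, Y.: Cost-sensitive listwise ranking approach. In: PAKDD 2010, Part I, LNAI 6118, pp. 358–366 (2010)
2. Lu, M., Huang, Y., Xie, M., Wang, Y., Liu, J., Liao, Z.: Cost-sensitive listwise ranking approach. Journal of Computer Research and Development 49(8), 1738–1746 (2012)
3. Järvelin, K., Kekäläinen, J.: Cumulated gain-based evaluation of IR techniques. ACM Trans. Inf. Syst. 20(4), 422–446 (2002)
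4. Xia, F., Liu, T.Y., Wang, J., Zhang, W., Li, H.: Listwise approach to learning to rank: theory and algorithm. In: ICML, pp. 1192–1199 (2008)
5. Chen, W., Liu, T.Y., Lan, Y., Ma, Z., Li, H.: Ranking measures and loss functions in learning to rank. In: Advances in Neural Information Processing Systems 22 (2009)
6. Chaudhuri, S., Tewari, A.: Perceptron-like algorithms for online learning to rank. arXiv:1508.00842 (2015)
7. Bruch, S., Wang, X., Bendersky, M., Najork, M.: An analysis of the softmax cross entropy loss for learning-to-rank with binary relevance. In: ICTIR, pp. 75–78 (2019)
8. Bruch, S.: An alternative cross entropy loss for learning-to-rank. In: The Web Conference (2021). arXiv:1911.09798
9. Wang, X., Li, C., Golbandi, N., Bendersky, M., Najork, M.: The LambdaLoss framework for ranking metric optimization. In: CIKM, pp. 1313–1322 (2018)
10. Oosterhuis, H., de Rijke, M.: Policy-aware unbiased learning to rank for top-k rankings. In: SIGIR (2020). arXiv:2005.09035

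## A Justification of Lemma 1

Put $q=r+v$, so that $q\ge r$ and $q\ge p$. Then

$$\delta(p)\ge\frac1{\lambda(q)}-\frac{I[p>k]}{\lambda(k)}.$$

For $p\le k$, this holds because $\lambda(p)\le\lambda(q)$. For $p>k$, the right side is negative because $q>k$. (This treatment of the truncation appears in [10, Eq. (29)].) Since $\delta(r)\le1/\lambda(r)$ and $\lambda(q)\ge\lambda(r)$, it follows that

$$\delta(r)-\delta(p)-\frac{I[p>k]}{\lambda(k)}\ \le\ \frac1{\lambda(r)}-\frac1{\lambda(q)}\ =\ \frac{\log_2\frac{1+q}{1+r}}{\lambda(r)\lambda(q)}\ \le\ \frac1{\lambda(r)^2}\log_2\Bigl(1+\frac v{1+r}\Bigr).\qquad\square$$
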